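\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\DV}{D_{\mathrm{VQ}}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Worst-case Price of Scalar ADCs in Task-based Quantization with a Linear Analog Combiner}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hardware-limited task-based quantizer passes its input through a linear analog combiner and a bank of scalar analog-to-digital converters (ADCs). We determine how many ADC bits this architecture needs, in the worst case, to come within a factor $L>1$ of the quantizer-dependent mean squared error of the best $R$-bit vector quantizer. The conditional mean of the task is assumed linear in the combiner input, but the distribution and the dimension are arbitrary. The thresholds may be non-uniform but do not adapt to the signal, and the digital decoder is unrestricted. For fixed $L$ and $R\to\infty$, the answer for ADCs of equal resolution is $(2+o(1))R^2/\log_2L$. If the resolutions may differ but are fixed before the task is known, the answer is $(1+o(1))R^2/\log_2L$, attained when the $p$-th ADC has about $R-\frac p2\log_2L$ bits. We also find both budgets for tasks with a dynamic range of $\beta$ bits, provided that $\beta/\log R\to\infty$. A Gaussian combiner attains the bounds, and the converses hold for every combiner and decoder. When the dynamic range is unbounded, the worst-case cost is at least exponential in $R$ if the ADCs are uniform or the decoder is affine.
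\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} best way to describe an observation with $R$ bits, when the aim is to estimate a parameter in mean square, is to compute the conditional mean of the parameter and apply a vector quantizer to it \cite{WolfZiv}. An acquisition device usually cannot do this. It forms linear combinations of its inputs and sends each one to a scalar analog-to-digital converter (ADC). Hardware-limited task-based quantization \cite{SER} studies the design of such devices. Its basic question is how much they lose against the vector quantizer.

Existing theory treats particular designs or particular sources. Shlezinger, Eldar and Rodrigues \cite{SER} optimized the combiner for dithered uniform ADCs and a linear decoder, and found performance close to the vector quantization limit in Gaussian examples. Salamatian \emph{et al.} \cite{Salamatian} handled quadratic tasks by lifting the input. Bernardo, Zhu, Eldar and Evans \cite{BZEE}, whose model is our starting point, allowed non-uniform ADCs and unbounded inputs, and computed the mean squared error (MSE) of a decorrelating combiner followed by Lloyd--Max quantizers and a linear decoder. Shevchenko \emph{et al.} \cite{Shevchenko} found limits for Gaussian sources with linear decoders. Nonlinear decoders have been trained from data \cite{Deep}. These works do not say what the architecture can guarantee for a general distribution.

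Two other lines of work bear on this question. Ziv \cite{Ziv} showed that dithered scalar quantization is within $0.754$ bit per dimension of vector quantization for every source. That result counts bits after joint entropy coding, so it does not bound the resolution of the ADCs. In compressed sensing, Jalali and Maleki \cite{JM} recovered signals close to an $R$-bit codebook from $O(R)$ Gaussian measurements, and Jalal \emph{et al.} \cite{Jalal} related the number of measurements for an arbitrary prior to its approximate covering number. Related bounds hold for dimension reduction in $k$-means clustering \cite{MMR}. These results count real-valued measurements. The cost of quantizing the measurements has been studied for specific models, such as sparse signals \cite{GFR}.

This paper finds the worst-case cost in ADC bits, including the leading constant. We consider linear tasks of any distribution and dimension, non-adaptive ADCs with arbitrary thresholds, and arbitrary digital decoders. The tolerated MSE ratio $L>1$ is fixed, $R\to\infty$, and $\log$ denotes $\log_2$. Our contributions are as follows.
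\begin{itemize}
\item With ADCs of equal resolution, as in \cite{SER,BZEE}, a budget of $(2+o(1))R^2/\log L$ bits suffices for every task and is necessary for some. The converse holds even if the number of ADCs is chosen for the task.
\item Among banks of at most $R^3$ ADCs, we characterize, up to $o(R)$ bits per ADC, the lists of resolutions that serve all tasks. The cheapest list decreases linearly and halves the budget.
\item We obtain the corresponding results for tasks whose dynamic range is $\beta\gg\log R$ bits. For equal resolutions the budget is $(2+o(1))R\min\{R,\beta\}/\log L$.
\item For unbounded dynamic range, we show that both non-uniform thresholds and nonlinear decoding are needed for a polynomial budget. Without either one, some tasks require at least $2^{R-2}$ bits.
\end{itemize}

Section \ref{sec:model} sets up the problem and Section \ref{sec:main} states the main results. Section \ref{sec:compare} treats affine decoders and uniform ADCs, Section \ref{sec:quad} treats quadratic tasks, and Section \ref{sec:concl} lists what remains open. The longer proofs are in the appendices.

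\section{Problem Formulation and Analysis Tools}\label{sec:model}

\subsection{Problem Setup and Model Assumptions}

A \emph{task} is a pair of random vectors $\bs\in\mathbb R^K$ and $\bx\in\mathbb R^N$ with $\E\|\bs\|^2<\infty$. As in \cite{SER,BZEE}, the task is linear: $\tilde\bs=\E[\bs\mid\bx]=\boldsymbol\Gamma\bx$ for some matrix $\boldsymbol\Gamma$. The entries of $\bx$ may be nonlinear features of a physical signal. Every estimate $\hat\bs$ computed from $\bx$ satisfies
\[
\E\|\bs-\hat\bs\|^2=\E\|\bs-\tilde\bs\|^2+\E\|\tilde\bs-\hat\bs\|^2 .
\]
Only the last term depends on the quantizer, and we call it the MSE. For an integer $R$, the MSE of the best $R$-bit vector quantizer is
\[
\DV(R)=\inf_{\cC\subset\mathbb R^K,\ 1\le|\cC|\le 2^R}\E\dist(\tilde\bs,\cC)^2 .
\]

An ADC with $M$ levels divides $\mathbb R$ into at most $M$ intervals, using at most $M-1$ thresholds, and reports the interval containing its input. A \emph{bank} is a list of level counts $M_1\ge\dots\ge M_P\ge2$. Its resolutions are $b_p=\log M_p$, with $b_p=0$ for $p>P$, and its \emph{budget} is $\sum_pb_p$. A \emph{system} on this bank consists of a combiner $\bA\in\mathbb R^{P\times N}$, an $M_p$-level ADC acting on $(\bA\bx)_p$ for each $p$, and a decoder, which is any function of the ADC outputs. We do not require $P\le N$. The thresholds may depend on the distribution of the task but not on the realization of $\bx$. Randomness independent of the signal, such as dither, gives no advantage, since a realization with at most the average MSE can be fixed.

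We normalize the benchmark to one. For $\beta\in(0,\infty]$, let $\mathcal T(R,\beta)$ be the class of tasks, of all dimensions, with
\[
\DV(R)\le1,\qquad \|\tilde\bs\|\le2^\beta\ \text{ almost surely}.
\]
Thus $\beta$ is the dynamic range in bits. For $\beta=\infty$ there is no amplitude constraint, and every task can be rescaled into the class. Throughout, $L>1$ is fixed, $R\to\infty$, and $\beta=\beta(R)$ satisfies
\begin{equation}\label{eq:beta}
\beta/\log R\to\infty\qquad(\beta=\infty\text{ is allowed}).
\end{equation}

\subsection{Analysis Techniques}

A Bussgang decomposition records only second moments, which do not describe what a nonlinear decoder can recover. We work instead with the geometry of the codebook $\cC$.

Several ingredients are borrowed. The first decoding step is the least-squares codebook search of \cite{JM}. Hierarchies of nets are standard in proximity search \cite{KL}. The idea of keeping the candidates that fit one part of the data, and then searching their convex hull with another part, comes from aggregation in statistics \cite{LM}. We approximate points of that hull by greedy averaging, as in \cite{Barron}. The converse uses the volume proof of the strong converse for the Gaussian channel. It also uses the all-or-nothing behavior of nearly orthogonal priors (cf.\ \cite{NWZ}).

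We need two standard Gaussian estimates. Let $\bG$ have $n$ rows and independent $\mathcal N(0,1)$ entries. For a finite nonempty set $U$ of vectors, let $\kappa(\bG,U)$ be the least $\kappa\ge1$ such that $\kappa^{-1}\sqrt n\|\bu\|\le\|\bG\bu\|\le\kappa\sqrt n\|\bu\|$ for all $\bu\in U$. Then
\begin{align}
\Pr\{\kappa(\bG,U)>1+\epsilon\}&\le2|U|e^{-c_\epsilon n},\label{eq:JL}\\
\E\,\kappa(\bG,U)^q&\le(2|U|c_1^n)^{2q/n},\qquad 0<q\le n/2,\label{eq:mom}
\end{align}
where $c_\epsilon>0$ depends only on $\epsilon>0$ and $c_1\ge1$ is absolute. The first is the chi-square tail bound with a union bound. For the second, Stirling's formula applied to $\E\chi_n^t=2^{t/2}\Gamma(\frac{n+t}2)/\Gamma(\frac n2)$ gives $\E(\chi_n/\sqrt n)^{\pm n/2}\le c_1^n$. One then sums over $U$ and applies Jensen's inequality.

\section{Main Results}\label{sec:main}

We begin with the quantities to be determined.

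\begin{definition}
A bank \emph{serves} a task if some system on it has MSE at most $L$. It is \emph{universal} if it serves every task in $\mathcal T(R,\beta)$.
\begin{itemize}
\item $B_{\rm eq}$ is the infimum of the numbers $B$ such that every task in $\mathcal T(R,\beta)$ is served by some bank with $M_1=\dots=M_P$ and budget at most $B$. This bank may depend on the task.
\item $B_{\rm mix}$ is the least budget of a universal bank.
\end{itemize}
\end{definition}

The first quantity uses the budget of \cite{SER,BZEE}, where $P$ is optimized under a constraint on the overall number of levels. The second describes hardware whose resolutions are fixed, while its combiner, thresholds and decoder are programmable.

Achievability rests on a guarantee that holds for each input vector. It involves neither a source distribution nor a bound on the amplitude.

\begin{proposition}\label{prop:ach}
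Fix $1<L_1<L_2$. There is a constant $c_0$ such that, for all large $R$, there are $P$ and level counts $M_1,\dots,M_P$ with
\begin{equation}\label{eq:levels}
P\le\frac{2R}{\log L_1}+c_0R^{3/4},\qquad \log M_p\le R-\frac p2\log L_1+c_0R^{3/4},
\end{equation}
and with the following property. Let $\cC\subset\mathbb R^K$ satisfy $1\le|\cC|\le2^R$, and let $\bG\in\mathbb R^{P\times K}$ have independent $\mathcal N(0,1)$ entries. There are $M_p$-level ADCs for the entries of $\bG\bx$, and a randomized decoder with output $\hat\bx$ in the convex hull of $\cC$, such that
\begin{equation}\label{eq:pointwise}
\big(\E\|\bx-\hat\bx\|^4\big)^{1/2}\le L_2\dist(\bx,\cC)^2\qquad\text{for every }\bx\in\mathbb R^K .
\end{equation}
The thresholds and the decoder depend on $\bG$ only through the vectors $\bG\bc$, $\bc\in\cC$.
\end{proposition}
\begin{proof}See Appendix \ref{app:ach}.\end{proof}

The converse rests on a family of tasks that need many ADCs of high resolution.

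\begin{proposition}\label{prop:conv}
Fix $v>0$ and $\gamma\in(0,1)$. Let $R$ be large, and let $r\ge0$ and $k\ge\gamma R$ be integers with $r+k\le R$. There is a task with $\bs=\bx\in\mathbb R^{R^2}$, $\|\bx\|\le2^r+\sqrt v+2$ and $\DV(r+k)\le1$ for which the following holds. Every system with $P\le R^3$ and
\begin{equation}\label{eq:fine}
\#\{p\le P:\ b_p>r-7\log R\}\le\frac{2(k-\gamma R)}{\log(1+v)}
\end{equation}
has MSE at least $1+v-o(1)$. The term $o(1)$ depends only on $R$, $v$ and $\gamma$.
\end{proposition}
\begin{proof}See Appendix \ref{app:conv}.\end{proof}

Together these propositions determine the resolution needed by each ADC.

\begin{theorem}\label{thm:profile}
Fix $L>1$ and $\eta\in(0,1)$, and assume \eqref{eq:beta}. The following hold for all large $R$.

(a) A bank is universal if
\[
b_p\ge\min\Big\{(1+\eta)\beta,\ (1+\eta)R-\frac p2\log L\Big\}\qquad\text{for all }p\ge1 .
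\]

(b) Every universal bank with $P\le R^3$ satisfies
\[
b_p\ge\min\Big\{(1-\eta)\beta,\ (1-\eta)R-\frac p2\log L\Big\}\qquad\text{for all }p\ge1 .
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:profile}.\end{proof}

Some bound on $P$ is needed in (b), because $M-1$ one-bit ADCs can imitate an $M$-level ADC. The next theorem needs no such bound.

\begin{theorem}\label{thm:budget}
Fix $L>1$, assume \eqref{eq:beta}, and put $b_*=\min\{R,\beta\}$. As $R\to\infty$,
\begin{equation}\label{eq:main}
B_{\rm eq}=(2+o(1))\frac{R\,b_*}{\log L},\qquad B_{\rm mix}=(1+o(1))\frac{b_*(2R-b_*)}{\log L}.
\end{equation}
If a different bank of unequal resolutions may be chosen for each task, the worst-case budget lies between $(\frac12-o(1))B_{\rm mix}$ and $B_{\rm mix}$.
\end{theorem}
\begin{proof}See Appendix \ref{app:budget}.\end{proof}

The theorem can be restated as a loss in distortion. Let $D_{\rm HL}(B)$ be the infimum of the MSE of a task over systems with equal resolutions and budget at most $B$.

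\begin{corollary}
For every fixed $a>0$,
\[
\lim_{R\to\infty}\ \sup\ \frac{D_{\rm HL}(aR^2)}{\DV(R)}=2^{2/a},
\]
where the supremum is over all linear tasks with $\DV(R)>0$.
\end{corollary}
\begin{proof}
Take $\beta=\infty$. If $L>2^{2/a}$, then $aR^2>B_{\rm eq}$ for large $R$, and rescaling a task to $\DV(R)=1$ bounds its ratio by $L$. If $1<L<2^{2/a}$, the task constructed in Appendix \ref{app:budget}, with $\eta$ small, has $0<\DV(R)\le1$ and $D_{\rm HL}(aR^2)\ge L$ for large $R$.
\end{proof}

The shape of the optimal bank has a simple explanation. Suppose that the codebook consists of $2^r$ distant clusters, each with $2^{R-r}$ codewords. Inside a cluster, a measurement conveys about $\frac12\log L$ bits on the codeword as long as the error exceeds the target. Hence about $2(R-r)/\log L$ measurements are needed. An ADC helps only in the clusters where it has thresholds, and it does not know which cluster will occur. Each of these ADCs therefore needs about $r$ bits. Letting $r$ vary gives the line in Theorem \ref{thm:profile}. Proposition \ref{prop:ach} shows that no codebook is harder than these, however many scales it contains.

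For $\beta\le R$, the first formula in \eqref{eq:main} reads
\[
\frac{B_{\rm eq}}R\sim\frac{10\log_{10}4^{\beta}}{10\log_{10}L}.
\]
The worst-case rate multiplier is thus the peak signal-to-distortion ratio divided by the tolerated loss, both in decibels. Appendix \ref{app:profile} shows that uniform ADCs attain it in this range. For $\beta\ge R$, non-uniform thresholds stop the leading term from growing.

The number of measurements in Proposition \ref{prop:ach} is of interest even without quantization. The bound for codebook search in \cite[Theorem 1]{JM} guarantees a factor $L$ in squared error with about $2R\ln2/(\ln L-1+1/L)$ measurements. This is of order $R/(L-1)^2$ for $L$ near one. Aggregation \cite{LM} has the better order $R/(L-1)$ in bounded regression problems. Here the number is $(2+o(1))R/\log L$ for every fixed $L>1$. Proposition \ref{prop:conv} with $r=0$ shows that this constant cannot be improved at any ADC resolution, even by a matrix designed for the codebook.

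\section{Comparison with Affine Decoders and Uniform ADCs}\label{sec:compare}

The designs of \cite{SER,Salamatian,BZEE} use an affine decoder $\hat\bs=\mathbf D\mathbf z+\mathbf d$, where $z_p$ is a real number assigned to the output of the $p$-th ADC. Those of \cite{SER,Salamatian} also use uniform ADCs. We call an ADC uniform if its thresholds are equally spaced, with any step and offset.

\begin{proposition}\label{prop:exp}
Let $L>1$ and $R\ge3$.

(a) There is a task in $\mathcal T(R,\infty)$ for which every system with an affine decoder and MSE at most $L$ has budget at least $2^R-1$.

(b) There is a task in $\mathcal T(R,\infty)$ for which every system with uniform ADCs and MSE at most $L$ has budget at least $2^{R-2}$, whatever its decoder.
\end{proposition}
\begin{proof}See Appendix \ref{app:exp}.\end{proof}

In the Gaussian channel estimation experiment of \cite{BZEE}, non-uniform ADCs gave a small gain. Theorem \ref{thm:budget} and Proposition \ref{prop:exp} show that, over all linear tasks and with a nonlinear decoder, they reduce the worst-case budget from at least exponential to quadratic.

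\section{Extension to Quadratic Tasks}\label{sec:quad}

Let $s_k=\bx^T\mathbf C_k\bx$ for $k=1,\dots,K$. As in \cite{Salamatian,BZEE}, let the analog stage form linear combinations of the entries of $\bar\bx=\operatorname{vec}(\bx\bx^T)$. The input need not be Gaussian.

\begin{corollary}
Fix $L>1$. Suppose that $\E\|\bx\|^4<\infty$ and $\DV(R)>0$. There is a system with $(2+o(1))R/\log L$ analog quadratic forms, each followed by an ADC with $(1+o(1))R$ bits, whose MSE is at most $L\,\DV(R)$. The terms $o(1)$ depend only on $R$ and $L$.
\end{corollary}
\begin{proof}
The vector $\bs$ is a linear function of $\bar\bx$. Rescale it so that $\DV(R)=1$, and apply Theorem \ref{thm:profile}(a) with $\beta=\infty$ and $\eta$ tending slowly to zero.
\end{proof}

The same proof applies to any task that is linear in the features available to the analog stage. We do not claim that the converse holds within the subclass of quadratic tasks.

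\section{Conclusion}\label{sec:concl}

For linear tasks, a linear combiner with non-adaptive scalar ADCs of equal resolution and an unrestricted decoder comes within a fixed factor $L$ of an $R$-bit vector quantizer at a worst-case cost of $(2+o(1))R^2/\log L$ bits. Linearly decreasing resolutions halve this cost, and no fixed bank does better to leading order.

These results are asymptotic and concern the worst case. A particular task may be much cheaper, and our decoder searches the whole codebook. We have not determined the leading constant for $\beta=O(\log R)$, nor in general when unequal resolutions are chosen separately for each task. Our thresholds are derived from the codebook, and we do not know whether Lloyd--Max thresholds attain the same budget. Finally, the converse does not apply to adaptive thresholds \cite{Baraniuk} or to quantizers whose cells are not intervals \cite{Boufounos}.

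\appendices

\section{Proof of Proposition \ref{prop:ach}}\label{app:ach}

Fix $\epsilon\in(0,1/10)$, to be chosen at the end, and set
\[
\ell=\lceil\sqrt R\rceil,\quad m=\lceil R^{3/4}\rceil,\quad H=2^\ell,\quad\theta=L_1^{-\ell/2},\quad\lambda=L_1\frac{1+\epsilon}{1-\epsilon},\quad k=\lceil2/\epsilon^2\rceil .
\]
Constants may depend on $\epsilon$ and $L_1$, but never on $K$, $\cC$ or $\bx$. An event is \emph{rare} if its probability is at most $2^{-c\sqrt R}$ for such a constant $c>0$ and all large $R$. A union of $O(R)$ rare events with a common constant is rare.

\subsection{A Lemma on Elimination and Averaging}

Call a finite nonempty set $U\subset\mathbb R^K$ \emph{balanced} if, for every unit vector $\be$, at least $\theta|U|/2$ of its elements satisfy
\begin{equation}\label{eq:bal}
\|\bu\|^2\le3\lambda\quad\text{and}\quad\langle\bu,\be\rangle\le\sqrt\lambda .
\end{equation}

\begin{lemma}\label{lem:sieve}
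(a) Suppose that $U$ is not balanced, and let $\bG$ be a standard Gaussian matrix with $\ell$ rows. Outside a rare event, at most $\theta|U|$ elements of $U$ satisfy $\|\bG\bu\|^2\le\ell$.

(b) Suppose that $U$ is balanced. Draw $k$ independent batches, each of $\lceil R/\theta\rceil$ independent uniform elements of $U$. Outside a rare event, one can choose an element from each batch so that their average has norm at most $(1+\epsilon)\sqrt\lambda$.
\end{lemma}

\begin{proof}
(a) Choose a unit vector $\be$ for which fewer than $\theta|U|/2$ elements satisfy \eqref{eq:bal}. Put $\bg=\bG\be$, and let $\Omega$ be the event $\|\bg\|^2\ge(1-\epsilon)\ell$. Its complement is rare. We use the bound $\mathbf 1\{\|\bG\bu\|^2\le\ell\}\le e^{(\ell-\|\bG\bu\|^2)/2}$.

If $\|\bu\|^2>3\lambda$, this bound gives
\[
\Pr\{\|\bG\bu\|^2\le\ell\}\le\Big(\frac e{1+\|\bu\|^2}\Big)^{\ell/2}\le\lambda^{-\ell/2}.
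\]
If $a=\langle\bu,\be\rangle>\sqrt\lambda$, put $w=\|\bu\|^2-a^2$. Given $\bg$, the vector $\bG\bu$ has law $\mathcal N(a\bg,w\mathbf I)$. With $z=a^2\|\bg\|^2/(\ell(1+w))$, the inequality $e^{1-z}\le1/z$ gives
\[
\Pr\{\|\bG\bu\|^2\le\ell\mid\bg\}\le\Big(\frac{e^{1-z}}{1+w}\Big)^{\ell/2}\le\Big(\frac{a^2\|\bg\|^2}\ell\Big)^{-\ell/2}.
\]
Thus every $\bu$ that violates \eqref{eq:bal} has $\Pr(\Omega\cap\{\|\bG\bu\|^2\le\ell\})\le\theta(1+\epsilon)^{-\ell/2}$. By Markov's inequality, the probability that $\Omega$ occurs and more than $\theta|U|/2$ such elements satisfy $\|\bG\bu\|^2\le\ell$ is at most $2(1+\epsilon)^{-\ell/2}$. This proves (a).

(b) Choose the elements in order, and let $\mathbf t_i$ be the sum of the first $i$ choices. Given the first $i$ batches, the next batch contains an element satisfying \eqref{eq:bal} for $\be=\mathbf t_i/\|\mathbf t_i\|$ with probability at least $1-e^{-R/2}$. (If $\mathbf t_i=\mathbf 0$, take any $\be$.) Choosing that element gives
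\[
\|\mathbf t_{i+1}\|^2\le(\|\mathbf t_i\|+\sqrt\lambda)^2+2\lambda .
\]
By induction, $\|\mathbf t_i\|\le\sqrt\lambda(i+\sqrt{2i})$. Hence $\|\mathbf t_k\|/k\le(1+\epsilon)\sqrt\lambda$.
\end{proof}

\subsection{Placement of the Thresholds}

Define nested sets $\cC_j\subseteq\cC$ for $j\in\mathbb Z$. If all distances between distinct codewords are at least $2^j$, put $\cC_j=\cC$. For larger $j$, let $\cC_j$ be a maximal subset of $\cC_{j-1}$ with pairwise distances at least $2^j$. Summing a geometric series shows that
\begin{equation}\label{eq:net}
\dist(\bc,\cC_j)\le2^{j+1}\qquad\text{for all }\bc\in\cC .
\end{equation}
Let $\mathcal B(\bc,j)$ be the closed ball of radius $H2^j$ about $\bc$, and put $V(\bc,j)=\cC_j\cap\mathcal B(\bc,j)$.

For real $\nu\in[2,2^R]$, let $F_j(\nu)$ be a maximal set of codewords $\bc$ such that $|V(\bc,j)|\ge\nu$ and the balls $\mathcal B(\bc,j)$ are pairwise disjoint. Each such ball contains at most one point of $\cC_{j+\ell+2}$. Therefore
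\[
(\nu-1)|F_j(\nu)|\le|\cC_j|-|\cC_{j+\ell+2}| .
\]
The sum over $j$ telescopes, and we obtain
\begin{equation}\label{eq:count}
\sum_{j\in\mathbb Z}|F_j(\nu)|\le\frac{2(\ell+2)2^R}\nu .
\end{equation}

For a Gaussian row $\bg^T$, a \emph{$\nu$-converter} is the ADC with thresholds
\[
\bg^T\bc+i2^j,\qquad j\in\mathbb Z,\quad\bc\in F_j(\nu),\quad i\in\mathbb Z,\quad|i|\le H^2 .
\]
By \eqref{eq:count}, it needs at most $R-\log\nu+O(\sqrt R)$ bits. It has the following property.

\begin{lemma}\label{lem:res}
Fix $\bx$, $j$ and $\hat\bc\in\cC$ with $\bx\in\mathcal B(\hat\bc,j)$ and $|V(\hat\bc,j)|\ge\nu$. Outside a rare event, the cell of the $\nu$-converter that contains $\bg^T\bx$ has length at most $2^j$.
\end{lemma}
\begin{proof}
By maximality, $\mathcal B(\hat\bc,j)$ meets $\mathcal B(\bc,j)$ for some $\bc\in F_j(\nu)$. Then $\|\bx-\bc\|\le3H2^j$. Hence $|\bg^T(\bx-\bc)|<H^22^j$ with probability at least $1-2e^{-H^2/18}$, and in that case $\bg^T\bx$ lies inside the grid attached to $(\bc,j)$.
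\end{proof}

Divide the rows of $\bG$ into the following groups, in this order.
\begin{itemize}
\item The \emph{pilot group} has $m$ rows. The thresholds for a row $\bg^T$ are the midpoints between consecutive distinct values of $\bg^T\bc$, $\bc\in\cC$. This needs at most $R$ bits.
\item The \emph{scale group} has $\ell$ rows and the \emph{selection group} has $m$ rows. Both use $2$-converters.
\item For $t=1,\dots,J$, where $J=1+\lfloor R/\log(1/\theta)\rfloor$, the $t$-th \emph{test group} has $\ell$ rows. It uses $\nu_t$-converters, where $\nu_t=\max\{2,\theta^{-(t-1)}\}$.
\end{itemize}
An ADC in test group $t$ has index $p\le2m+(t+1)\ell$ and needs at most $R-\frac12(t-1)\ell\log L_1+O(\sqrt R)$ bits. The first $2m+\ell$ ADCs need at most $R+O(\sqrt R)$ bits each. This gives \eqref{eq:levels}.

\subsection{The Decoder}

The outputs of a group with matrix $\bG'$ specify a box $Q$, possibly unbounded, that contains $\bG'\bx$. For $\bw$ in the convex hull of $\cC$, define
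\[
r^+(\bw)=\sup_{\by\in Q}\|\by-\bG'\bw\|,\qquad r^-(\bw)=\inf_{\by\in Q}\|\by-\bG'\bw\| .
\]
Then $r^-(\bw)\le\|\bG'(\bx-\bw)\|\le r^+(\bw)\le r^-(\bw)+\operatorname{diam}Q$. The decoder takes four steps, breaking ties by a fixed rule.
\begin{enumerate}
\item Let $\bG_0$ be the pilot matrix. Each pilot ADC reveals a projected codeword nearest to its input. Collect these values in $\hat\by$, and let $\hat\bc$ minimize $\|\hat\by-\bG_0\bc\|$ over $\cC$.
\item With the scale group, compute $\sigma=r^+(\hat\bc)/\sqrt\ell$. The \emph{trial radii} are the integer powers of $1+\epsilon$ in $[\sigma/H,2\sigma]$. There are none if $\sigma\in\{0,\infty\}$.
\item For each trial radius $d$, put $V_0=V(\hat\bc,\lfloor\log(\epsilon d)\rfloor)$. With test group $t$, form
\[
V_t=\{\bc\in V_{t-1}:\ r^+(\bc)\le(1+5\epsilon)d\sqrt\ell\}.
\]
From each nonempty $V_{t-1}$, $1\le t\le J$, draw $k$ independent batches of $\lceil R/\theta\rceil$ uniform elements, and form all averages of one element from each batch. Let $\mathcal S$ consist of $\hat\bc$ and all these averages. There are $O(\sqrt R)$ trial radii, so $|\mathcal S|\le2^{O(\sqrt R)}$.
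\item With the selection group, let $\hat\bw$ minimize $r^+$ over $\mathcal S$. Output $\hat\bx=\hat\bw$ if $r^+(\hat\bw)\le r^-(\hat\bc)$, and $\hat\bx=\hat\bc$ otherwise.
\end{enumerate}
The output lies in the convex hull of $\cC$, and $\bG$ is used only through its products with codewords.

\subsection{A Crude Error Bound}

Fix $\bx$. Let $\bc^*$ be a nearest codeword and $\delta=\|\bx-\bc^*\|$. Since $\|\hat\by-\bG_0\bx\|\le\|\bG_0(\bx-\bc^*)\|$, the triangle inequality gives $\|\bG_0(\bx-\hat\bc)\|\le3\|\bG_0(\bx-\bc^*)\|$. Thus
\begin{equation}\label{eq:pilot}
\|\bx-\hat\bc\|\le3\kappa_0^2\delta,\qquad\kappa_0=\kappa(\bG_0,\bx-\cC).
\end{equation}
Let $\bG_1$ and $Q_1$ be the matrix and the box of the selection group. In either branch of step 4,
\[
\|\bG_1(\bx-\hat\bx)\|\le\|\bG_1(\bx-\hat\bc)\|,\qquad
\|\bG_1(\bx-\hat\bx)\|\le\min_{\bw\in\mathcal S}\|\bG_1(\bx-\bw)\|+2\operatorname{diam}Q_1 .
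\]
With $\kappa_1=\kappa(\bG_1,\bx-\mathcal S)$, these inequalities give
\begin{align}
\|\bx-\hat\bx\|&\le\kappa_1^2\|\bx-\hat\bc\|,\label{eq:safe}\\
\|\bx-\hat\bx\|&\le\kappa_1^2\dist(\bx,\mathcal S)+2\kappa_1m^{-1/2}\operatorname{diam}Q_1 .\label{eq:select}
\end{align}
The list $\mathcal S$ and the pilot group are independent of $\bG_1$. Combining \eqref{eq:mom}, \eqref{eq:pilot} and \eqref{eq:safe}, we get
\begin{equation}\label{eq:crude}
\E\|\bx-\hat\bx\|^8\le2^{O(R^{1/4})}\delta^8 .
\end{equation}
This proves \eqref{eq:pointwise} if $\delta=0$, so assume $\delta>0$. By \eqref{eq:JL}, the event $\kappa_1>1+\epsilon$ is rare. By \eqref{eq:mom}, \eqref{eq:pilot} and Markov's inequality, the event $\|\bx-\hat\bc\|>\sqrt H\delta$ is also rare.

\subsection{The Error Outside a Rare Event}

Condition on a pilot matrix for which $\|\bx-\hat\bc\|\le\sqrt H\delta$. Let $d$ be the power of $1+\epsilon$ with $\delta\le d<(1+\epsilon)\delta$, and put $j=\lfloor\log(\epsilon d)\rfloor$. Consider the sets $V_t$ and the batches for this $d$. They can be defined whether or not $d$ is a trial radius.

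By \eqref{eq:net}, some $\bc^\circ\in\cC_j$ has $\|\bx-\bc^\circ\|\le(1+2\epsilon)d$. Since $H2^j>H\epsilon d/2$, both $\bx$ and $\bc^\circ$ lie in $\mathcal B(\hat\bc,j)$ for large $R$. In particular, $\bc^\circ\in V_0$.

\emph{Case $|V_0|=1$.} A point of $\cC_j$ within $2^{j+1}$ of $\hat\bc$ belongs to $V_0$, so it equals $\bc^\circ$. Hence $\|\bx-\hat\bc\|\le(1+4\epsilon)d$. By \eqref{eq:safe}, $\|\bx-\hat\bx\|\le(1+\epsilon)^2(1+4\epsilon)d$ outside a rare event.

\emph{Case $|V_0|\ge2$.} Let $T$ be the largest $t\le J$ with $\nu_t\le|V_0|$. The definitions of $\nu_t$ and $J$ give $\theta^T|V_0|<1$. The following statements hold outside a rare event.

By Lemma \ref{lem:res}, all observed cells in the scale group, the selection group and test groups $1,\dots,T$ have length at most $2^j\le\epsilon d$. By \eqref{eq:JL},
\[
\frac\delta{1+\epsilon}\le\sigma\le\big((1+\epsilon)\sqrt H+\epsilon\big)d,
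\]
so $d$ is a trial radius. In each of the first $T$ test groups,
\[
r^+(\bc^\circ)\le\big((1+\epsilon)(1+2\epsilon)+\epsilon\big)d\sqrt\ell\le(1+5\epsilon)d\sqrt\ell .
\]
Thus $\bc^\circ\in V_T$. Since $\theta^T|V_0|<1$, some $t\le T$ has $|V_t|>\theta|V_{t-1}|$.

For each $t\le T$, put
\[
U_t=\Big\{\frac{\bx-\bc}{(1+5\epsilon)d}:\ \bc\in V_{t-1}\Big\}.
\]
This set is independent of the matrix $\bG'$ of test group $t$, and each element of $V_t$ corresponds to some $\bu\in U_t$ with $\|\bG'\bu\|^2\le\ell$. Apply both parts of Lemma \ref{lem:sieve} conditionally on $U_t$, and take a union bound over $t$. By part (a), an index with $|V_t|>\theta|V_{t-1}|$ has $U_t$ balanced. By part (b),
\[
\dist(\bx,\mathcal S)\le(1+\epsilon)(1+5\epsilon)\sqrt\lambda\,d .
\]
Now \eqref{eq:select} gives
\[
\|\bx-\hat\bx\|\le\big[(1+\epsilon)^3(1+5\epsilon)\sqrt\lambda+2\epsilon(1+\epsilon)\big]d .
\]

Choose $L_3\in(L_1,L_2)$, and then choose $\epsilon$ so small that the bounds in both cases are at most $\sqrt{L_3}\,\delta$. On the rare event we use \eqref{eq:crude} and the Cauchy--Schwarz inequality. This yields
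\[
\E\|\bx-\hat\bx\|^4\le\big(L_3^2+2^{-c\sqrt R/2+O(R^{1/4})}\big)\delta^4\le L_2^2\delta^4
\]
for large $R$. \hfill$\square$

\section{Proof of Proposition \ref{prop:conv}}\label{app:conv}

Put $K=R^2$ and $\rho=\sqrt v+2$. We first construct one cluster, and then place $2^r$ copies of it so that no hyperplane meets many of them.

\begin{lemma}\label{lem:cluster}
For large $R$ and $\gamma R\le k\le R$, there is a random vector $\mathbf X\in\mathbb R^K$ with $\|\mathbf X\|\le\rho$ and $\DV(k)\le1$ such that
\[
\E\|\mathbf X-f(\bA\mathbf X)\|^2\ge1+v-o(1),
\]
uniformly over $k$, measurable maps $f$, and matrices $\bA$ with at most $2(k-\gamma R)/\log(1+v)$ rows.
\end{lemma}

\begin{proof}
Draw $a_1,\dots,a_K$ independently and uniformly from $\mathbb F_2^k$, and define
\[
\bc_u=\sqrt{v/K}\,\big((-1)^{a_i\cdot u}\big)_{i=1}^K,\qquad u\in\mathbb F_2^k .
\]
By Hoeffding's inequality and a union bound, with probability at least $1-K^42^{-k}-2^{k+1}e^{-2R}>0$, any four of the $a_i$ are linearly independent and
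\begin{equation}\label{eq:orth}
|\langle\bc_u,\bc_{u'}\rangle|\le2v/\sqrt R\qquad(u\ne u').
\end{equation}
Fix such a choice. Let $\bc$ be a uniformly chosen codeword, so that its coordinates are four-wise independent. Let $\bw\sim\mathcal N(\mathbf 0,\mathbf I/K)$ be independent of $\bc$, and put
\[
\mathbf X_0=\bc+\bw,\qquad\mathbf X=\bc+\bw\mathbf 1\{\|\bw\|\le2\}.
\]
Then $\|\mathbf X\|\le\rho$, and the codebook $\{\bc_u\}$ shows that $\DV(k)\le1$.

We first treat $\mathbf X_0$. Enlarging the row space can only help the estimator. We may therefore assume that $\bA$ has exactly $n=\lfloor(2k-\gamma R)/\log(1+v)\rfloor=\Theta(R)$ orthonormal rows. Put $\mathbf Y=\sqrt K\bA\mathbf X_0$. The coordinates of $\sqrt K\mathbf X_0$ are four-wise independent, with mean zero, variance $1+v$ and fourth moment at most $3(1+v)^2$. Hence $\|\mathbf Y\|^2$ has mean $(1+v)n$ and variance at most $2(1+v)^2n$. Also, $\sqrt K\bA\bw$ is standard Gaussian. With $\zeta=R^{-1/4}$, Chebyshev's inequality shows that, with probability $1-o(1)$,
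\[
\|\mathbf Y\|^2\le(1+\zeta)(1+v)n,\qquad\|\sqrt K\bA\bw\|^2\ge(1-\zeta)n .
\]
The first condition defines a ball of volume at most $(2\pi e(1+\zeta)(1+v))^{n/2}$. Under the second, the noise density is at most $(2\pi)^{-n/2}e^{-(1-\zeta)n/2}$. The decision regions of any rule for guessing $\bc$ from $\mathbf Y$ are disjoint. Its probability of success is therefore at most
\[
o(1)+2^{-k}\big(e^{2\zeta}(1+v)\big)^{n/2}\le o(1)+2^{-\gamma R/2}e^{\zeta n}=o(1).
\]
Applied to the maximum a posteriori rule, this gives $\E\max_u\Pr\{\bc=\bc_u\mid\mathbf Y\}=o(1)$. By \eqref{eq:orth},
\[
\|\E[\bc\mid\mathbf Y]\|^2\le v\max_u\Pr\{\bc=\bc_u\mid\mathbf Y\}+2v/\sqrt R .
\]
The component of $\bw$ orthogonal to the rows of $\bA$ is independent of $\mathbf Y$, so $\E\|\E[\bw\mid\mathbf Y]\|^2\le n/K=o(1)$. It follows that $\E\|\E[\mathbf X_0\mid\mathbf Y]\|^2=o(1)$. Since $\E\|\mathbf X_0\|^2=1+v$, the claimed lower bound holds for $\mathbf X_0$.

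For $\mathbf X$, we may assume $\|f\|\le\rho$, because projection onto the ball of radius $\rho$ does not increase the error. The two vectors agree unless $\|\bw\|>2$. Hence
\[
\E\|\mathbf X-f(\bA\mathbf X)\|^2\ge\E\|\mathbf X_0-f(\bA\mathbf X_0)\|^2-\E\big[(\|\mathbf X_0\|+\rho)^2\mathbf 1\{\|\bw\|>2\}\big].
\]
The last term is $o(1)$, since $\Pr\{\|\bw\|>2\}\le e^{-K/2}$ and $\E\|\mathbf X_0\|^4=O(1)$.
\end{proof}

\begin{lemma}\label{lem:centers}
For large $R$ and $0\le r\le R$, there are $2^r$ points $\boldsymbol\mu_i\in\mathbb R^K$ of norm at most $2^r$ such that every affine hyperplane passes within distance $\rho$ of at most $3R^3$ of them.
\end{lemma}

\begin{proof}
Draw the points independently and uniformly from the ball of radius $2^r$. Take a $2^{-r}$-net of the unit sphere with at most $2^{(r+2)K}$ elements. Inside the ball, the $\rho$-neighborhood of any hyperplane is contained in a slab
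\[
\{\boldsymbol\mu:\ |\langle\be,\boldsymbol\mu\rangle-h|\le\rho+2\},
\]
with $\be$ in the net and $h$ an integer satisfying $|h|\le2^r+\rho+2$. There are at most $2^{2R^3}$ such slabs.

A one-dimensional marginal of the uniform law on the ball has density at most $\sqrt K2^{-r}$. The expected number of points in a slab is thus at most $a=2(\rho+2)R$. The probability that a given slab contains at least $t=3R^3$ points is at most $a^t/t!\le2^{-t}$. A union bound completes the proof.
\end{proof}

Now let $\bs=\bx=\boldsymbol\mu_I+\mathbf X$, where $I$ is uniform on the $2^r$ indices and independent of $\mathbf X$. The amplitude bound holds, and translating the codebook to each center gives $\DV(r+k)\le1$.

Consider a system as in the proposition. Call an ADC \emph{coarse} if $b_p\le r-7\log R$. The coarse ADCs have at most $R^3\cdot2^rR^{-7}$ thresholds in total. Rows equal to zero can be ignored, and every other threshold defines an affine hyperplane. By Lemma \ref{lem:centers}, at least a fraction $1-3/R$ of the centers are farther than $\rho$ from all these hyperplanes.

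Condition on such a center. The coarse outputs are then constant, so the estimate is a function of $\bA'\mathbf X$, where $\bA'$ consists of the remaining rows. By \eqref{eq:fine} and Lemma \ref{lem:cluster}, the conditional MSE is at least $1+v-o(1)$. Averaging over $I$ proves the proposition. \hfill$\square$

\section{Proof of Theorem \ref{thm:profile}}\label{app:profile}

\subsection{Sufficiency}

Choose $L_1<L_2<L$ with $\log L=(1+\eta/2)\log L_1$. Let $P_0$ be the number of ADCs in Proposition \ref{prop:ach}. For $p\le P_0$ and large $R$,
\[
(1+\eta)R-\frac p2\log L\ge R-\frac p2\log L_1+c_0R^{3/4}+1 .
\]
Hence each of the first $P_0$ ADCs of the given bank either has the levels required by Proposition \ref{prop:ach}, or has at least $(1+\eta)\beta$ bits. Any further ADCs are left unused.

Given a task in $\mathcal T(R,\beta)$, choose a codebook with $\E\dist(\tilde\bs,\cC)^2\le1+1/R$, and use the combiner $\bA=\bG\boldsymbol\Gamma$. If $\beta>R$, all $P_0$ ADCs have the required levels. Averaging \eqref{eq:pointwise} over $\tilde\bs$ bounds the MSE by $L_2(1+1/R)<L$. Some realization of $\bG$ and of the decoder's randomness does at least as well.

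Now let $\beta\le R$. Projecting the codewords onto the ball of radius $2^\beta$ does not increase their distance from $\tilde\bs$, so assume that they lie in this ball. Fix a value of $\tilde\bs$, and put $\delta=\dist(\tilde\bs,\cC)$ and $\tau=1/R$.

Apply Proposition \ref{prop:ach} in $\mathbb R^{K+1}$, to the codebook $\cC\times\{0\}$, the input $(\tilde\bs,\tau)$ and the Gaussian matrix $[\bG\ \ \boldsymbol\xi]$. The thresholds and the decoder do not depend on $\boldsymbol\xi$. They define a procedure acting on
\[
\by=\bG\tilde\bs+\tau\boldsymbol\xi,
\]
whose output satisfies $(\E\|\tilde\bs-\hat\bs\|^4)^{1/2}\le L_2(\delta^2+\tau^2)$.

An ADC with the required levels implements its part of this procedure by shifting its thresholds by $-\tau\xi_p$. Every other ADC is configured as a uniform quantizer with step $R^{-3}$ covering $[-R2^\beta,R2^\beta]$. This needs $\beta+O(\log R)\le(1+\eta)\beta$ bits. The decoder adds $\tau\xi_p$ to the quantized value and applies the required thresholds digitally.

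Some entry of $\bG\tilde\bs$ falls outside this range with probability at most $2P_0e^{-R^2/2}$. The squared error never exceeds $4^{\beta+1}\le4^{R+1}$, so this event contributes $o(1)$. For any other $\bG$, the procedure acts on a vector with conditional law $\mathcal N(\bG\tilde\bs+\mathbf h,\tau^2\mathbf I)$, where $\|\mathbf h\|^2\le P_0R^{-6}$. Its likelihood ratio with respect to $\mathcal N(\bG\tilde\bs,\tau^2\mathbf I)$ has second moment $e^{\|\mathbf h\|^2/\tau^2}=1+o(1)$. By the Cauchy--Schwarz inequality, the expected squared error is at most
\[
(1+o(1))L_2(\delta^2+\tau^2)+o(1),
\]
uniformly in $\tilde\bs$. Its average over $\tilde\bs$ is below $L$ for large $R$, and we again fix a realization of all the randomness. If all $P_0$ ADCs have at least $(1+\eta)\beta$ bits, all of them may be configured as uniform quantizers.

\subsection{Necessity}

Suppose that $P\le R^3$ and that the inequality in (b) fails at an index $i$. Since $b_i\ge0$, we have $\frac i2\log L<R$. Put
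\[
r=\lceil b_i+7\log R\rceil,\qquad k=R-r,\qquad\gamma=\eta/4,\qquad1+v=L^{1+\eta/4}.
\]
For large $R$ we have $k\ge\frac i2\log L+\eta R/2$, and therefore $\frac i2\log(1+v)\le k-\gamma R$. Fewer than $i$ ADCs have more than $r-7\log R$ bits, so \eqref{eq:fine} holds. Moreover, $r\le(1-\eta)\beta+O(\log R)$, so \eqref{eq:beta} gives $2^r+\sqrt v+2\le2^\beta$.

The task of Proposition \ref{prop:conv} thus belongs to $\mathcal T(R,\beta)$, and every system on the bank has MSE at least $L^{1+\eta/4}-o(1)>L$. The bank is not universal. \hfill$\square$

\section{Proof of Theorem \ref{thm:budget}}\label{app:budget}

Fix a small $\eta>0$, which tends to zero at the end. A bank with more than $R^3$ ADCs has budget above $R^3$, so we may assume $P\le R^3$ in all lower bounds. Note that $\log R=o(b_*)$.

\emph{Universal banks.} Comparing a monotone sum with its integral gives
\[
\sum_{p\ge1}\min\Big\{(1\pm\eta)\beta,\ \Big((1\pm\eta)R-\frac p2\log L\Big)_+\Big\}=(1\pm\eta)^2\frac{b_*(2R-b_*)}{\log L}+O(b_*).
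\]
Rounding up to integer level counts costs $O(R)=o(Rb_*)$ bits. Theorem \ref{thm:profile} now gives the formula for $B_{\rm mix}$.

\emph{Equal resolutions.} By Theorem \ref{thm:profile}(a), a bank of $\lceil2(1+\eta)R/\log L\rceil$ ADCs, each with $\lceil2^{(1+\eta)b_*}\rceil$ levels, is universal. This gives the upper bound on $B_{\rm eq}$.

The lower bound needs a single task that rules out all cheaper banks. Choose $w\in(0,1)$ with $(1-w)L^{1+\eta}>L$, and put $\gamma=\eta/2$. Take the two tasks of Proposition \ref{prop:conv} with parameters
\begin{align*}
r_1&=0,&k_1&=R-1,&v_1&=L^{1+\eta}-1,\\
r_2&=\lfloor(1-\eta)b_*\rfloor,&k_2&=R-1-r_2,&v_2&=2L/w .
\end{align*}
Mix their distributions with weights $1-w$ and $w$. The union of their codebooks has at most $2^R$ points, so the mixture belongs to $\mathcal T(R,\beta)$ for large $R$. It has a continuous component, so $\DV(R)>0$. The MSE of any system on the mixture is the weighted average of its MSEs on the two components.

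Consider $P$ ADCs with $b$ bits each. If $b\le r_2-7\log R$, the second component contributes at least $w(1+v_2-o(1))>L$. If $P\le2(k_1-\gamma R)/\log(1+v_1)$, the first contributes at least $(1-w)(L^{1+\eta}-o(1))>L$. A bank that serves the mixture therefore has
\[
Pb>\frac{2(R-1-\eta R/2)}{(1+\eta)\log L}\,(r_2-7\log R)=(1-O(\eta)-o(1))\frac{2Rb_*}{\log L}.
\]

\emph{Unequal resolutions chosen for the task.} The upper bound $B_{\rm mix}$ is immediate. Put $b'=\min\{\beta,R/2\}$, and apply Proposition \ref{prop:conv} with $r=\lfloor(1-\eta)b'\rfloor$, $k=R-r$, $\gamma=\eta$ and $1+v=L^{1+\eta}$. A bank that serves this task must violate \eqref{eq:fine}, so its budget is at least
\[
(1-O(\eta)-o(1))\frac{2b'(R-b')}{\log L}.
\]
Finally, $2b'(R-b')\ge\frac12b_*(2R-b_*)$, both for $\beta\le R/2$ and for $\beta\ge R/2$. \hfill$\square$

\section{Proof of Proposition \ref{prop:exp}}\label{app:exp}

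In both parts $\bs=\bx$ takes $2^R$ values, so $\DV(R)=0$.

(a) Let $n=2^R$, and let $\bx$ be uniform on $t\be_1,\dots,t\be_n$, where the $\be_i$ are the standard basis vectors and $t^2>nL$. Its covariance has $n-1$ eigenvalues equal to $t^2/n$. The output of an affine decoder lies in an affine subspace of dimension at most $P$. If $P\le n-2$, the MSE is therefore at least $t^2/n>L$. Each ADC costs at least one bit, which proves the claim.

(b) Let $n=2^{R-1}$ and $a>\sqrt{nL}$. Choose real numbers $z_1,\dots,z_n$ that are linearly independent over $\mathbb Q$. Let the scalar input be uniform on the $2n$ points $tz_i\pm a$, with $t$ large. A pair that no ADC separates contributes at least $a^2/n>L$ to the MSE. Hence every pair must be separated.

We may assume that every ADC has at most $M_0=2^{2^R}$ levels, since otherwise the budget exceeds $2^R$. After a nonzero scalar gain, the thresholds of a uniform ADC still form an arithmetic progression. Suppose that one such ADC separates three pairs, with indices $i,j,l$. Then $(z_i-z_j)/(z_l-z_j)$ is within $O(1/t)$ of a ratio of two integers of absolute value at most $M_0$, where the constant depends only on $a$ and $z_1,\dots,z_n$. The first number is irrational, and there are finitely many triples and finitely many such ratios. This is impossible for large $t$. Each ADC thus separates at most two pairs, and $P\ge n/2=2^{R-2}$. \hfill$\square$

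\begin{thebibliography}{99}
\bibitem{WolfZiv} J.~K. Wolf and J.~Ziv, ``Transmission of noisy information to a noisy receiver with minimum distortion,'' \emph{IEEE Trans. Inf. Theory}, vol.~16, no.~4, pp.~406--411, 1970.
\bibitem{SER} N.~Shlezinger, Y.~C. Eldar, and M.~R.~D. Rodrigues, ``Hardware-limited task-based quantization,'' \emph{IEEE Trans. Signal Process.}, vol.~67, no.~20, pp.~5223--5238, 2019.
\bibitem{Salamatian} S.~Salamatian, N.~Shlezinger, Y.~C. Eldar, and M.~M\'edard, ``Task-based quantization for recovering quadratic functions using principal inertia components,'' in \emph{Proc. IEEE ISIT}, 2019.
\bibitem{BZEE} N.~I. Bernardo, J.~Zhu, Y.~C. Eldar, and J.~Evans, ``Design and analysis of hardware-limited non-uniform task-based quantizers,'' arXiv:2208.07525, 2022.
\bibitem{Shevchenko} A.~Shevchenko, K.~K\"ogler, H.~Hassani, and M.~Mondelli, ``Fundamental limits of two-layer autoencoders, and achieving them with gradient methods,'' in \emph{Proc. ICML}, 2023, arXiv:2212.13468.
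\bibitem{Deep} N.~Shlezinger and Y.~C. Eldar, ``Deep task-based quantization,'' \emph{Entropy}, vol.~23, no.~1, 2021.
\bibitem{Ziv} J.~Ziv, ``On universal quantization,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, no.~3, pp.~344--347, 1985.
\bibitem{JM} S.~Jalali and A.~Maleki, ``From compression to compressed sensing,'' arXiv:1212.4210.
\bibitem{Jalal} A.~Jalal, S.~Karmalkar, A.~G. Dimakis, and E.~Price, ``Instance-optimal compressed sensing via posterior sampling,'' in \emph{Proc. ICML}, 2021, arXiv:2106.11438.
\bibitem{MMR} K.~Makarychev, Y.~Makarychev, and I.~Razenshteyn, ``Performance of Johnson--Lindenstrauss transform for $k$-means and $k$-medians clustering,'' in \emph{Proc. ACM STOC}, 2019.
\bibitem{GFR} V.~K. Goyal, A.~K. Fletcher, and S.~Rangan, ``Compressive sampling and lossy compression,'' \emph{IEEE Signal Process. Mag.}, vol.~25, no.~2, pp.~48--56, 2008.
\bibitem{KL} R.~Krauthgamer and J.~R. Lee, ``Navigating nets: Simple algorithms for proximity search,'' in \emph{Proc. ACM--SIAM SODA}, 2004.
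\bibitem{LM} G.~Lecu\'e and S.~Mendelson, ``Aggregation via empirical risk minimization,'' \emph{Probab. Theory Related Fields}, vol.~145, pp.~591--613, 2009.
\bibitem{Barron} A.~R. Barron, ``Universal approximation bounds for superpositions of a sigmoidal function,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, pp.~930--945, 1993.
\bibitem{NWZ} J.~Niles-Weed and I.~Zadik, ``The all-or-nothing phenomenon in sparse tensor PCA,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{Baraniuk} R.~G. Baraniuk, S.~Foucart, D.~Needell, Y.~Plan, and M.~Wootters, ``Exponential decay of reconstruction error from binary measurements of sparse signals,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~6, 2017.
\bibitem{Boufounos} P.~T. Boufounos, ``Universal rate-efficient scalar quantization,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~3, 2012.
\end{thebibliography}

\end{document}
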